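\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}

\title{Coefficient-independent convergence of two-level algorithms for nonsymmetric three-temperature energy linear systems with a common diffusion matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physical-variable based coarsening tries to replace a three-temperature (3-T) energy linear system by a few scalar diffusion problems. We prove that logarithmically many suffice for energy-conserving systems whose diffusion blocks are diagonal column scalings of one matrix. The couplings may be arbitrarily rough and nonsymmetric. The class contains the Newton systems of the 3-T equations in Kirchhoff form, with lagged exchange coefficients and a common spatial factor in the conductivities, at any positive temperature fields. For two temperatures, we give an iteration with three exact scalar solves per step and convergence factor at most $1/\sqrt2$. For three temperatures, we give a two-level iteration with a scalar coarse problem and factor at most $\sqrt{21}/5<0.92$ when its subproblems, which involve at most two fields, are solved exactly. Together they reduce the $\ell^1$ norm of the 3-T residual by a factor $\epsilon$ with $O(\log(2+\Gamma)\log(1/\epsilon))$ exact scalar solves, setup included. Here $\Gamma$ is a cellwise ratio of exchange to storage coefficients, and the implied constant is absolute.
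\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how many scalar diffusion problems must be solved in order to solve the three-temperature (3-T) energy linear system
\begin{equation}\label{eq:main}
Au:=\begin{bmatrix}
L+a+\mu_r & -b & 0\\
-a & L+b+c+\mu_e & -d\\
0 & -c & L+d+\mu_i
\end{bmatrix}
\begin{bmatrix}u_r\\u_e\\u_i\end{bmatrix}
=\begin{bmatrix}f_r\\f_e\\f_i\end{bmatrix}=:f .
\end{equation}
All blocks are $n\times n$, and the indices refer to radiation, electrons and ions. We assume only the following.
\begin{itemize}
\item[(H1)] The diffusion matrix $L$ has nonpositive off-diagonal entries and zero column sums.
\item[(H2)] The exchange terms $a,b,c,d$ and the storage terms $\mu_r,\mu_e,\mu_i$ are diagonal matrices with positive diagonal entries.
\end{itemize}
The seven diagonal matrices are unrelated and may jump arbitrarily from cell to cell. The essential restriction is that the same $L$ occurs three times. Diffusion blocks $LK_r,LK_e,LK_i$ with arbitrary positive diagonal $K_\alpha$ are brought to this form by scaling the unknowns. This is how temperature-dependent conductivities enter (Section~\ref{ssec:3T}).

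A \emph{scalar solve} is the exact solution of a system with matrix $L+D$ or its transpose, where $D$ is positive diagonal. When $L$ is symmetric, this is a symmetric positive definite reaction-diffusion problem on the original mesh.

The physical-variable based coarsening two-level (PCTL) algorithm of Xu, Mo and An \cite{XMA} was designed to reduce 3-T systems to scalar problems. It has been extended to sequences of systems \cite{HYX} and to multigroup models \cite{YZXSS}. Hao, Huang and Xu \cite{HHX} bounded its convergence factor for symmetric systems with general diffusion blocks. Their bound tends to one when the coupling dominates the other terms, or when the diagonal interpolation is far from the ideal one. The matrices met in simulations are also nonsymmetric \cite{YZXSS}, and then the energy-norm theory does not apply.

Other preconditioners for these problems use Schur complements \cite{YZXSS}, block triangular factors \cite{SLXYL} or Schwarz splittings \cite{YHXSW}; see \cite{MLY} for recent work on radiation transport with heat conduction. We know of no coefficient-independent convergence bound for them. Grey and synthetic accelerations \cite{MLM,AL} are usually studied by Fourier analysis in a homogeneous medium. Shestakov and Offner \cite{SO} obtain an $\ell^1$ contraction for a multigroup splitting, with constant diffusion coefficients and a sufficiently small pseudo-time step. Symmetric systems with constant coefficients can be decoupled exactly by a congruence \cite{PLTMR}. General diagonally dominant nonsymmetric systems can be solved in nearly linear time by randomized elimination \cite{CKK}, but that method works on the graph of the whole system and is not a reduction to scalar solves.

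We construct two new algorithms and prove the following under (H1) and (H2).
\begin{itemize}
\item[(1)] Two-temperature systems are solved with three scalar solves per step and convergence factor at most $1/\sqrt2$ (Theorem~\ref{thm:two}).
\item[(2)] System \eqref{eq:main} is solved with one scalar coarse problem per step and convergence factor at most $\sqrt{21}/5$, if the two-field subproblems are solved exactly (Theorem~\ref{thm:three}).
\item[(3)] If the subproblems are treated by the first algorithm, then $O(\log(2+\Gamma)\log(1/\epsilon))$ scalar solves give relative $\ell^1$ residual $\epsilon$ (Theorem~\ref{thm:cost}).
\end{itemize}
Here, with $\mu_*$ the entrywise minimum of $\mu_r,\mu_e,\mu_i$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\min\Big\{\max_j\frac{a_{jj}}{(\mu_*)_{jj}},\ \max_j\frac{d_{jj}}{(\mu_*)_{jj}}\Big\}.
\end{equation}
Thus the count does not depend on $L$, $n$, $b$ or $c$, and it is bounded as soon as one of the two ratios in \eqref{eq:Gamma} is bounded. By contrast, the convergence factor of PCTL can be arbitrarily close to one on symmetric members of this class with $\Gamma=1$ (Proposition~\ref{prop:pctl}).

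The proofs compare the residual map of a smoother, entry by entry, with that of an auxiliary system in which all fields have the same storage term. Adding the equations of the auxiliary system gives a scalar equation, a classical device for equal diffusivities. Several other ingredients are also borrowed. The splitting \eqref{eq:split} is a regeneration construction for Markov chains \cite{Num}. The tail sums in Lemma~\ref{lem:factor} are those of Siegmund duality \cite{Sie}. The coarse corrections have the form of synthetic acceleration, and fixing a diagonal by a test on the constant vector is the principle behind the PCTL interpolation. What is new, to our knowledge, is the choice of the coarse operators and the bounds with absolute constants.

Section~\ref{sec:alg} derives \eqref{eq:main} and states the algorithms. Section~\ref{sec:conv} proves their convergence. Section~\ref{sec:eff} counts the scalar solves and compares with PCTL, and Section~\ref{sec:concl} concludes.

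\section{3-T energy equations and the two-level algorithms}\label{sec:alg}

\subsection{3-T energy equations}\label{ssec:3T}

Consider
\begin{equation}\label{eq:3T}
\begin{cases}
\partial_tE_r-\nabla\cdot\big(\kappa(x)\kappa_r(E_r)\nabla E_r\big)=\sigma\,(E_p(T_e)-E_r),\\[1mm]
C_e\partial_tT_e-\nabla\cdot\big(\kappa(x)\kappa_e(T_e)\nabla T_e\big)=-\sigma\,(E_p(T_e)-E_r)+\omega\,(T_i-T_e),\\[1mm]
C_i\partial_tT_i-\nabla\cdot\big(\kappa(x)\kappa_i(T_i)\nabla T_i\big)=-\omega\,(T_i-T_e).
\end{cases}
\end{equation}
Here $E_r$ is the radiation energy density, $T_e$ and $T_i$ are the electron and ion temperatures, and $E_p(T)$ is a positive multiple of $T^4$. The three laws $\kappa_\alpha$ are arbitrary positive continuous functions, for example multiples of $T^{5/2}$ for electrons and ions. The heat capacities $C_e,C_i$, the exchange coefficients $\sigma,\omega$ and the factor $\kappa$ are arbitrary positive functions of position. They are held fixed, or lagged, during the linearization.

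Use the backward Euler method and two-point finite volume fluxes in Kirchhoff form. The flux of a field $y$ between cells $j$ and $l$ is then $\tau_{jl}(\Phi_\alpha(y_j)-\Phi_\alpha(y_l))$, where $\Phi_\alpha'=\kappa_\alpha$ and $\tau_{jl}\ge0$ is the transmissibility for $\kappa$. Let $L$ be the graph Laplacian with weights $\tau_{jl}$. At any positive state, the Newton matrix has diffusion blocks $LK_\alpha$, where $K_\alpha$ is the diagonal matrix of cell values of $\kappa_\alpha$.

Take $K_\alpha$ times the Newton increment as the unknown $u_\alpha$. With $\Omega$ the diagonal matrix of cell volumes, we obtain \eqref{eq:main} with
\begin{equation}\label{eq:coef}
\begin{gathered}
a=\frac{\Omega\sigma}{K_r},\qquad b=\frac{\Omega\sigma E_p'(T_e)}{K_e},\qquad c=\frac{\Omega\omega}{K_e},\qquad d=\frac{\Omega\omega}{K_i},\\
\mu_r=\frac{\Omega}{\Delta t\,K_r},\qquad \mu_e=\frac{\Omega C_e}{\Delta t\,K_e},\qquad \mu_i=\frac{\Omega C_i}{\Delta t\,K_i}.
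\end{gathered}
\end{equation}
This is for an insulated boundary. Dirichlet or dissipative Robin conditions only increase the $\mu_\alpha$, and they may differ between the fields.

Nothing is assumed about the temperature profiles. The three conductivities can therefore differ by arbitrarily large factors and change their order from cell to cell. The class does not, in general, contain material jumps that affect the three conductivities by different factors, a radiation diffusion coefficient that depends on $T_e$ or $\nabla E_r$, or linearizations that freeze nonproportional face conductivities.

\subsection{The two-field algorithm}

We need two-field matrices of two types,
\begin{equation}\label{eq:Z}
Z=\begin{bmatrix}L+\beta_1+m_1&-\beta_2\\-\beta_1&L+\beta_2+m_2\end{bmatrix}
\quad\text{or}\quad
Z=\begin{bmatrix}L+\beta_1+m_1&-\beta_1\\-\beta_2&L+\beta_2+m_2\end{bmatrix},
\end{equation}
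with $\beta_j,m_j$ positive diagonal. The first type is the two-temperature version of \eqref{eq:main}. Put
\[
\nu=\beta_1+\beta_2,\qquad \pi_1=\beta_2\nu^{-1},\qquad \pi_2=\beta_1\nu^{-1},\qquad G_j=(L+\nu+m_j)^{-1}.
\]
For the first type let $P_j=\pi_j$ and $U_j=\nu$. For the second let $P_j=I$ and $U_j=\nu\pi_j$. In both cases
\begin{equation}\label{eq:split}
Z=G^{-1}-PU,\qquad G=\diag(G_1,G_2),\quad P=\begin{bmatrix}P_1\\P_2\end{bmatrix},\quad U=\begin{bmatrix}U_1&U_2\end{bmatrix}.
\end{equation}
We write $\one$ for a vector of ones.

\begin{algorithm}[for $Zu=f$]\label{alg:two}\leavevmode
\begin{enumerate}
\item \textbf{Setup phase.} Compute $q=\one-\sum_jP_jG_j^TU_j\one$, $D_q=\diag(q)$ and $\theta=(I+D_q)^{-1}$.
\item \textbf{Solve phase.} Set $z^{(0)}=0$ and $u^{(0)}=Gf$. For $k=0,1,\dots$:
\begin{itemize}
\item[2.1] Restriction: $\rho^{(k)}=Uu^{(k)}-z^{(k)}$.
\item[2.2] Coarse solve: $(L+\theta D_q\nu)y=\theta\rho^{(k)}$.
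\item[2.3] Correction: $z^{(k+1)}=z^{(k)}+\theta(\rho^{(k)}+\nu y)$.
\item[2.4] Smoothing: $u^{(k+1)}=G(f+Pz^{(k+1)})$.
\end{itemize}
\end{enumerate}
\end{algorithm}

The setup takes two scalar solves, and $u^{(k)}$ takes $3k+2$ more.

\subsection{The three-field algorithm}

Let $Z_{re}$ and $Z_{ei}$ be the principal submatrices of $A$ for the pairs $(r,e)$ and $(e,i)$. Both are of the first type in \eqref{eq:Z}. The smoother $\mathcal S$ is an overlapping block Gauss--Seidel sweep. To compute $\mathcal Sf$, start from zero, correct the pair $(r,e)$ by applying $Z_{re}^{-1}$ to its residual, and then correct the pair $(e,i)$ by applying $Z_{ei}^{-1}$ to its new residual. Let $J=[\,I\ \ 0\ \ 0\,]^T$.

For a positive diagonal matrix $\lambda$, define
\begin{equation}\label{eq:W}
\begin{gathered}
\Delta_\lambda=\begin{bmatrix}L+\lambda+a+b&-b\\-c&L+\lambda+c+d\end{bmatrix},\\
Y_\lambda=b\,(L+\lambda+b+c)^{-1}\begin{bmatrix}0&d\end{bmatrix}\Delta_\lambda^{-1},\qquad
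W_\lambda=Y_\lambda\begin{bmatrix}a\\0\end{bmatrix}.
\end{gathered}
\end{equation}
The matrix $\Delta_\lambda$ is of the second type in \eqref{eq:Z}.

\begin{algorithm}[for $Au=f$]\label{alg:three}\leavevmode
\begin{enumerate}
\item \textbf{Setup phase.} Compute $q^T=\one^TJ^TA\mathcal SJ$ and $w=\diag(W_{\mu_*}^Tq)$. Choose any diagonal $\lambda$ with
\begin{equation}\label{eq:lambda}
\max(w,\mu_*)\le\lambda\le w+\mu_*\qquad\text{entrywise}.
\end{equation}
\item \textbf{Solve phase.} Set $u^{(0)}=\mathcal Sf$. For $k=0,1,\dots$:
\begin{itemize}
\item[2.1] Restriction: $\rho^{(k)}=J^T(f-Au^{(k)})$.
\item[2.2] Coarse solve: $(L+\lambda)y=\rho^{(k)}$.
\item[2.3] Interpolation: $z=\rho^{(k)}+W_\lambda y$.
\item[2.4] Smoothed correction: $u^{(k+1)}=u^{(k)}+\frac25\mathcal SJz$.
\end{itemize}
\end{enumerate}
\end{algorithm}

We shall see that $w\ge0$, so $\lambda=w+\mu_*$ is always admissible. Each step uses three two-field solves and two scalar solves. The matrices $\mathcal S$ and $W_\lambda$ are applied to vectors and never formed.

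\section{Convergence of the two-level algorithms}\label{sec:conv}

From now on $\|\cdot\|$ is the $\ell^1$ norm or the induced matrix norm. Inequalities and absolute values of vectors and matrices are entrywise. The convergence factor of an iteration is the spectral radius of the matrix that propagates $\rho^{(k)}$.

We use a standard fact about M-matrices \cite[Chapter 6]{BP}. If $X$ has nonpositive off-diagonal entries and positive column sums, then $X^{-1}\ge0$, and $X^{-1}$ has a positive diagonal. It follows that
\begin{equation}\label{eq:M}
\|DX^{-1}\|\le1\quad\text{for every diagonal }D\ge0\text{ with }\one^TD\le\one^TX.
\end{equation}
We also use the identity
\begin{equation}\label{eq:res}
X^{-1}-(X+D)^{-1}=X^{-1}D(X+D)^{-1}.
\end{equation}
It shows that adding $D\ge0$ decreases the inverse whenever both inverses are nonnegative.

The $\ell^1$ residual has a physical meaning. By \eqref{eq:M}, any approximation $\tilde u$ to the solution of \eqref{eq:main} satisfies $\sum_\alpha\|\mu_\alpha(u_\alpha-\tilde u_\alpha)\|\le\|f-A\tilde u\|$. With \eqref{eq:coef}, the left side is the $L^1$ error in the three energy densities, divided by $\Delta t$.

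\subsection{Convergence of two comparison iterations}

The first lemma treats a nonnegative matrix that lies below a stochastic one. Moving the difference to the diagonal always gives a good preconditioner.

\begin{lemma}\label{lem:one}
Let $0\le Q\le Q_0$, $\one^TQ_0=\one^T$ and $q^T:=\one^T(I-Q)>0$. Then
\[
E=I-(I-Q)(I-Q_0+D_q)^{-1},\qquad D_q=\diag(q),
\]
satisfies $\|E^k\|\le4(k+1)2^{-k/2}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $R=Q_0-Q\ge0$, so that $\one^TR=q^T$. For complex $\zeta$ put $t=1-\zeta$ and
\[
M(\zeta)=I-Q+t(D_q-R).
\]
Note that $M(0)=I-Q_0+D_q$. For every complex vector $x$,
\begin{align*}
\|M(\zeta)x\|&\ge\|(I+tD_q)x\|-\|Qx\|-|t|\,\|Rx\|\\
&\ge\sum_j\big(1+q_j\operatorname{Re}t-(1-q_j)-|t|q_j\big)|x_j|
=(1+\operatorname{Re}t-|t|)\,q^T|x|.
\end{align*}
Since $|\zeta|^2=1-2\operatorname{Re}t+|t|^2$, we have
\[
1+\operatorname{Re}t-|t|=1-\tfrac12|\zeta|^2+\tfrac12(1-|t|)^2\ge1-\tfrac12|\zeta|^2 .
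\]
Hence $M(\zeta)$ is invertible for $|\zeta|<\sqrt2$.

Now $E=(D_q-R)M(0)^{-1}$ and $I-\zeta E=M(\zeta)M(0)^{-1}$. Also $\|(D_q-R)x\|\le2q^T|x|$. Therefore
\[
\|E(I-\zeta E)^{-1}\|=\|(D_q-R)M(\zeta)^{-1}\|\le\frac4{2-|\zeta|^2},\qquad|\zeta|<\sqrt2 .
\]
Taking $\zeta=0$ gives $\|E\|\le2$, which settles $k=1$; the case $k=0$ is trivial. For $k\ge2$, $E^k$ is the coefficient of $\zeta^{k-1}$ in $E(I-\zeta E)^{-1}$. Cauchy's estimate on the circle $|\zeta|^2=2(k-1)/(k+1)$ gives
\[
\|E^k\|\le(k+1)2^{(1-k)/2}\Big(1+\frac2{k-1}\Big)^{(k-1)/2}\le\sqrt2\,\mathrm e\,(k+1)2^{-k/2},
\]
and $\sqrt2\,\mathrm e<4$.
\end{proof}

For three fields we shall have to compare two matrices $Q_\circ+S$ and $Q_\circ+R$, neither of which dominates the other. Their column sums will agree only in the weaker sense of \eqref{eq:match} below.

\begin{lemma}\label{lem:two}
Let $Q_\circ,R,S\ge0$, and define
\[
\phi^T=\one^TR,\quad \psi^T=\one^TS,\quad \chi^T=\one^T(I-Q_\circ-R-S),\quad q=\phi+\chi,\quad p=\psi+\chi .
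\]
Suppose that $\chi>0$ and
\begin{equation}\label{eq:match}
q^T(Q_\circ+R)\le p^T\le q^T(Q_\circ+R+S)+\chi^T .
\end{equation}
Then $E=I-\frac25(I-Q_\circ-S)(I-Q_\circ-R)^{-1}$ satisfies $\|E^k\|\le230\,(21/25)^{k/2}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: test vectors.} We claim that if $\xi,\eta\ge0$, $2\xi+\eta\le3$ and $\xi+2\eta\le3$, then there is a vector $h$ with
\begin{equation}\label{eq:h}
\tfrac12\one\le h\le\one,\qquad h^T(I-X)\ge\tfrac12\chi^T,\qquad\text{where }X=Q_\circ+\xi R+\eta S .
\end{equation}
Every such pair $(\xi,\eta)$ is dominated by $(1+s,1-2s)$ or by $(1-2s,1+s)$ for some $s\in[0,\frac12]$. It is enough to treat these two pairs. We use $0\le q\le\one$.

For $(\xi,\eta)=(1+s,1-2s)$ we have $\one^T(I-X)=\chi^T-s(\phi-2\psi)^T$. The left inequality in \eqref{eq:match} gives $q^TX\le p^T+s\phi^T+(1-2s)\psi^T$, and hence
\[
q^T(I-X)\ge(1-s)(\phi-2\psi)^T .
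\]
So $h=(1-s)\one+sq$ satisfies $h^T(I-X)\ge(1-s)\chi^T$.

For $(\xi,\eta)=(1-2s,1+s)$ we have $\one^T(I-X)=(\chi+2s\phi-s\psi)^T$. The right inequality in \eqref{eq:match} gives $q^TX\ge(\psi-2s\phi)^T$. So $h=\one-sq$ satisfies
\[
h^T(I-X)\ge(1-s)\chi^T+s(1-2s)\phi^T .
\]
This proves \eqref{eq:h}.

\emph{Step 2: the resolvent.} Let $|\zeta|^2\le25/21$, and put
\[
g=1-\tfrac35\zeta,\qquad t_1=\frac{1-\zeta}g,\qquad t_2=\frac{2\zeta}{5g},\qquad M=I-Q_\circ-t_1R-t_2S .
\]
The matrix $M_0=I-Q_\circ-R$ is invertible because $p>0$. Since $t_1+t_2=1$,
\begin{equation}\label{eq:pencil}
I-\zeta E=g\,MM_0^{-1},\qquad M_0=M-t_2(R-S).
\end{equation}
Moreover,
\[
|g|^2=\tfrac35|1-\zeta|^2+\tfrac25-\tfrac6{25}|\zeta|^2\ge\tfrac35\big(|1-\zeta|^2+\tfrac4{25}|\zeta|^2\big),
\]
where the inequality is equivalent to $|\zeta|^2\le25/21$. Thus $|t_1|^2+|t_2|^2\le5/3$. By the Cauchy--Schwarz inequality, both $2|t_1|+|t_2|$ and $|t_1|+2|t_2|$ are at most $5/\sqrt3<2.9$.

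Step 1 therefore applies to $\xi=|t_1|+\frac1{30}$ and $\eta=|t_2|+\frac1{30}$. For every complex $x$ we have $|Mx|\ge(I-X)|x|+\frac1{30}(R+S)|x|$, and so
\[
\|Mx\|\ge h^T|Mx|\ge\tfrac12\chi^T|x|+\tfrac1{60}(\phi+\psi)^T|x| .
\]
Hence $M$ is invertible and $\|(R-S)M^{-1}\|\le60$. By \eqref{eq:pencil},
\[
\|(I-\zeta E)^{-1}\|=\frac{\|M_0M^{-1}\|}{|g|}\le\frac{1+60\sqrt{5/3}}{1-3/\sqrt{21}}<230 .
\]
Cauchy's estimate on $|\zeta|^2=25/21$ gives the result.
\end{proof}

\subsection{Convergence properties of the two-field algorithm}

\begin{theorem}\label{thm:two}
Let $L$ satisfy (H1), and let $Z$ be of either type in \eqref{eq:Z}. Then $Z$ is invertible with $Z^{-1}\ge0$, and Algorithm~\ref{alg:two} satisfies
\[
\|f-Zu^{(k)}\|\le8(k+1)\,2^{-k/2}\,\|f\|,\qquad k\ge0 .
\]
Its convergence factor is at most $1/\sqrt2$.
\end{theorem}

\begin{proof}
Let $Q=UGP\ge0$ and $Q_0=\nu(L+\nu)^{-1}$. By (H1), $\one^TQ_0=\one^T$. For both types $Q_0=\sum_jU_j(L+\nu)^{-1}P_j$, so \eqref{eq:res} gives
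\[
Q_0-Q=\sum_jU_j(L+\nu)^{-1}m_jG_jP_j\ge0 .
\]
This matrix has a positive diagonal. Hence the vector $q^T=\one^T(I-Q)$ of the setup phase is positive, and Lemma~\ref{lem:one} applies. In particular $\|Q\|<1$, and $Z^{-1}=G+GP(I-Q)^{-1}UG\ge0$.

From $(I-Q_0+D_q)(L+\nu)=(I+D_q)(L+\theta D_q\nu)$ we obtain
\[
(I-Q_0+D_q)^{-1}=(L+\nu)(L+\theta D_q\nu)^{-1}\theta=\theta+\theta\nu(L+\theta D_q\nu)^{-1}\theta .
\]
Steps 2.2 and 2.3 therefore add $(I-Q_0+D_q)^{-1}\rho^{(k)}$ to $z^{(k)}$. Since $\rho^{(k)}=UGf-(I-Q)z^{(k)}$, it follows that $\rho^{(k)}=E^kUGf$, with $E$ as in Lemma~\ref{lem:one}. By \eqref{eq:split}, $f-Zu^{(k)}=P\rho^{(k)}$. Finally $\|P\|\le2$, and $\|UG\|\le1$ by \eqref{eq:M}.
\end{proof}

\subsection{Convergence properties of the three-field algorithm}

The residual maps of the two halves of the sweep $\mathcal S$ are
\[
\mathcal R_1f=(0,\,0,\,f_i+cu_e),\qquad \mathcal R_2f=(f_r+bv_e,\,0,\,0),
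\]
where $(u_r,u_e)=Z_{re}^{-1}(f_r,f_e)$ and $(v_e,v_i)=Z_{ei}^{-1}(f_e,f_i)$. Both maps are nonnegative, and by \eqref{eq:M} they have norm at most one. Consequently
\begin{equation}\label{eq:F}
I-A\mathcal S=\mathcal R_2\mathcal R_1=JF,\qquad\|F\|\le1,\qquad A\mathcal SJ=J(I-Q),
\end{equation}
where $F:=J^T\mathcal R_2\mathcal R_1$ and now $Q:=FJ\ge0$. The setup vector is $q^T=\one^T(I-Q)$, so $0\le q\le\one$. One may read $q_j$ as the fraction of the energy released in cell $j$ that is stored during one round trip from radiation to ions and back.

To vary the storage terms, take positive diagonal matrices $m=(m_r,m_e,m_i)$ and consider
\begin{equation}\label{eq:trip}
\begin{aligned}
(L+a+m_r)u_r-bu_e&=z,\\
(L+b+c+m_e)u_e-au_r&=0,\\
(L+b+c+m_e)v_e-dv_i&=0,\\
(L+d+m_i)v_i-c(u_e+v_e)&=0 .
\end{aligned}
\end{equation}
Its matrix $\mathcal Z(m)$ has nonpositive off-diagonal entries. Its column sums are the diagonal entries of $m_r$, $m_e$, $b+m_e$ and $m_i$. Thus $\mathcal Z(m)^{-1}$ is nonnegative and decreases with $m$. The same holds for the matrices defined by
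\[
Q(m)z=bv_e,\qquad H(m)z=u_r+u_e+v_e+v_i .
\]
We have $Q=Q(\mu_r,\mu_e,\mu_i)$. Write $Q_\lambda$ and $H_\lambda$ for the case $m=(\lambda,\lambda,\lambda)$. The next lemma shows that steps 2.2 and 2.3 of Algorithm~\ref{alg:three} invert $I-Q_\lambda$ exactly.

\begin{lemma}\label{lem:factor}
For every positive diagonal $\lambda$,
\begin{equation}\label{eq:factor}
I-Q_\lambda=(L+\lambda)H_\lambda,\qquad Q_\lambda=W_\lambda H_\lambda,\qquad(I-Q_\lambda)^{-1}=I+W_\lambda(L+\lambda)^{-1}.
\end{equation}
The matrix $W_\lambda$ is nonnegative and decreases with $\lambda$, and $\|Y_\lambda\|\le1$.
\end{lemma}

\begin{proof}
Put $\Lambda=L+\lambda$, $y=H_\lambda z$ and $x=u_e+v_e+v_i$. The sum of the four equations \eqref{eq:trip} is $\Lambda y+bv_e=z$. This is the first identity.

The sum of the last three equations is $\Lambda x+b(u_e+v_e)-au_r=0$. Substitute $u_r=y-x$ and $u_e+v_e=x-v_i$ here and in the fourth equation. The result is
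\[
(\Lambda+a+b)x-bv_i=ay,\qquad(\Lambda+c+d)v_i-cx=0,
\]
that is, $\Delta_\lambda(x,v_i)=(ay,0)$. The third equation then gives $bv_e=b(\Lambda+b+c)^{-1}dv_i=W_\lambda y$, which is the second identity. The third identity follows from
\[
(I+W_\lambda\Lambda^{-1})(I-Q_\lambda)=I-Q_\lambda+W_\lambda H_\lambda=I .
\]

By Theorem~\ref{thm:two}, $\Delta_\lambda^{-1}\ge0$. With \eqref{eq:res}, this shows that $Y_\lambda$ and $W_\lambda$ are nonnegative and decreasing. To bound $Y_\lambda$, put
\[
g_1^T=\one^Tc\,(\Lambda+b+c)^{-1},\qquad g_2^T=\one^Tb\,(\Lambda+b+c)^{-1},\qquad g_0=\one-g_1-g_2 .
\]
These vectors are nonnegative, the last one by \eqref{eq:M}. Multiplying out gives
\[
\begin{bmatrix}g_1^T&g_2^T\end{bmatrix}\Delta_\lambda
=\begin{bmatrix}g_0^Tc+g_1^Ta&\ g_0^Tb+g_2^Td\end{bmatrix}
\ge\begin{bmatrix}0&g_2^Td\end{bmatrix}.
\]
Multiplication by $\Delta_\lambda^{-1}\ge0$ yields $\one^TY_\lambda\le[\,g_1^T\ \ g_2^T\,]\le\one^T$.
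\end{proof}

In particular $w\ge0$. The two bounds on $\lambda$ in \eqref{eq:lambda} will give the two inequalities in \eqref{eq:match}.

\begin{theorem}\label{thm:three}
Assume (H1) and (H2). With exact scalar and two-field solves, and any $\lambda$ satisfying \eqref{eq:lambda}, Algorithm~\ref{alg:three} satisfies
\[
\|f-Au^{(k)}\|\le230\,\big(\sqrt{21}/5\big)^k\,\|f\|,\qquad k\ge0 .
\]
Its convergence factor is at most $\sqrt{21}/5$.
\end{theorem}

\begin{proof}
By \eqref{eq:F} and \eqref{eq:factor},
\begin{equation}\label{eq:E}
f-Au^{(k)}=JE^kFf,\qquad E=I-\tfrac25(I-Q)(I-Q_\lambda)^{-1}.
\end{equation}
Let $V=\lambda-\mu_*\ge0$, and define
\[
Q_\circ=Q(\mu_r+V,\mu_e+V,\mu_i+V),\qquad R=Q_\lambda-Q_\circ,\qquad S=Q-Q_\circ .
\]
By monotonicity $R,S\ge0$. With these matrices, $E$ is the matrix of Lemma~\ref{lem:two}. The vector $q$ of that lemma is the setup vector, and $p^T=\one^T(I-Q_\lambda)$. We check its hypotheses.

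First we show that
\[
N:=Q_{\mu_*}-Q_\circ-R-S\ge0 .
\]
Let $\mathcal V=\diag(V,V,V,V)$. By \eqref{eq:res},
\[
\mathcal Z(m)^{-1}-(\mathcal Z(m)+\mathcal V)^{-1}=\mathcal Z(m)^{-1}\,\mathcal V\,(\mathcal Z(m)+\mathcal V)^{-1},
\]
and the right side decreases with $m$. Comparing $m=(\mu_*,\mu_*,\mu_*)$ with $m=(\mu_r,\mu_e,\mu_i)$ gives $Q_{\mu_*}-Q_\lambda\ge Q-Q_\circ$, which is $N\ge0$.

By (H1) and \eqref{eq:factor},
\begin{equation}\label{eq:chi}
p^T=\one^T\lambda H_\lambda,\qquad
\chi^T=\one^TN+\one^T(I-Q_{\mu_*})=\one^TN+\one^T\mu_*H_{\mu_*}.
\end{equation}
The matrix $H_{\mu_*}$ is nonnegative, and it is invertible by \eqref{eq:factor}. So it has no zero column, and $\chi>0$.

Recall that $\one^Tw=q^TW_{\mu_*}$. Since $\lambda\ge\mu_*$ and $\lambda\ge w$,
\[
q^T(Q_\circ+R)=q^TW_\lambda H_\lambda\le q^TW_{\mu_*}H_\lambda=\one^TwH_\lambda\le\one^T\lambda H_\lambda=p^T .
\]
Since $\lambda\le w+\mu_*$ and $H_\lambda\le H_{\mu_*}$,
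\[
p^T\le\one^T(w+\mu_*)H_{\mu_*}=q^TQ_{\mu_*}+\one^T\mu_*H_{\mu_*}\le q^T(Q_\circ+R+S)+\chi^T .
\]
The last step uses $q^TN\le\one^TN$ and \eqref{eq:chi}. Thus \eqref{eq:match} holds. Lemma~\ref{lem:two} and \eqref{eq:E} now give the theorem.
\end{proof}

\section{Analysis of the factors affecting the efficiency}\label{sec:eff}

\subsection{The number of scalar solves}

We now replace every two-field solve in Algorithm~\ref{alg:three}, including those of the setup phase, by a fixed number of steps of Algorithm~\ref{alg:two}. The parameter $\Gamma$ enters only through this number.

\begin{theorem}\label{thm:cost}
There is an absolute constant $C$ with the following property. For every system \eqref{eq:main} satisfying (H1) and (H2), and every $0<\epsilon\le\frac12$, a vector $u$ with $\|f-Au\|\le\epsilon\|f\|$ can be computed by a restarted combination of Algorithms~\ref{alg:two} and~\ref{alg:three} with at most
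\[
C\log(2+\Gamma)\log(1/\epsilon)
\]
scalar solves, setup included. The remaining work is a proportional number of products with $L$ or $L^T$ and of entrywise vector operations.
\end{theorem}

\begin{proof}
The form of \eqref{eq:main} is preserved by the exchanges $r\leftrightarrow i$, $a\leftrightarrow d$, $b\leftrightarrow c$. So we may assume $a\le\Gamma\mu_*$. Put
\[
\delta=10^{-8}/(1+\Gamma),
\]
and let $\ell$ be the least nonnegative integer with $8(\ell+1)2^{-\ell/2}\le\delta$. Then $\ell=O(\log(2+\Gamma))$.

By Theorem~\ref{thm:two}, $\ell$ steps of Algorithm~\ref{alg:two} apply a linear map $Z^{-1}(I-\Theta)$ with $\|\Theta\|\le\delta$, at the cost of $3\ell+2$ scalar solves. The transposed map has the same cost, since one can run the transposed operations in reverse order. A tilde will mark a quantity computed with these maps in place of $Z^{-1}$.

\emph{The sweep.} An exact half sweep changes the residual by at most twice the norm of its right-hand side. Hence $\|\tilde{\mathcal R}_j-\mathcal R_j\|\le2\delta$, and
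\begin{equation}\label{eq:sweep}
\|A\tilde{\mathcal S}-A\mathcal S\|\le(1+2\delta)^2-1\le5\delta .
\end{equation}

\emph{The setup.} By \eqref{eq:sweep}, $|\tilde q-q|\le5\delta\one$. Also
\[
\one^T(\tilde w-w)=\Big((\tilde q-q)^TY_{\mu_*}(I-\Theta)-q^TY_{\mu_*}\Theta\Big)\begin{bmatrix}a\\0\end{bmatrix}.
\]
Since $\|Y_{\mu_*}\|\le1$, this gives
\[
|\tilde w-w|\le\big(5\delta(1+\delta)+\delta\big)a\le7\delta\Gamma\mu_*\le\tfrac12\mu_* .
\]
We choose $\lambda=\max(\tilde w+\frac12\mu_*,\,\mu_*)$. This computable matrix satisfies \eqref{eq:lambda} with the exact $w$. Therefore the matrix $E$ in \eqref{eq:E} obeys the bound of Lemma~\ref{lem:two}.

\emph{The iteration.} Let $B=I+W_\lambda(L+\lambda)^{-1}$. From $a\le\Gamma\lambda$ and \eqref{eq:M} we get $\|a(L+\lambda)^{-1}\|\le\Gamma$. With $\|Y_\lambda\|\le1$, it follows that
\[
\|B\|\le1+\Gamma,\qquad\|\tilde B-B\|\le\delta\Gamma .
\]
An exact step multiplies the full residual by
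\[
\mathcal E=I-\tfrac25A\mathcal SJBJ^T=\diag(E,I,I),
\]
and all powers of $\mathcal E$ have norm at most $230$. Since $\|A\mathcal SJ\|\le2$, the inexact step satisfies
\[
\|\tilde{\mathcal E}-\mathcal E\|\le\tfrac25\big(5\delta(1+\Gamma+\delta\Gamma)+2\delta\Gamma\big)\le4\delta(1+\Gamma)=4\cdot10^{-8}.
\]
Expand $\tilde{\mathcal E}^{80}$ in the perturbation. A term with $j$ factors $\tilde{\mathcal E}-\mathcal E$ contains $j+1$ powers of $\mathcal E$. Hence
\[
\|\tilde{\mathcal E}^{80}-\mathcal E^{80}\|\le230\big((1+920\cdot10^{-8})^{80}-1\big)<0.17 .
\]
Also $\|\mathcal E^{80}JF\|\le230\,(21/25)^{40}<0.22$. By \eqref{eq:F} and \eqref{eq:sweep}, the residual map of the initial sweep followed by $80$ steps satisfies
\[
\|\tilde{\mathcal E}^{80}(I-A\tilde{\mathcal S})\|\le0.22+230\cdot5\delta+0.17(1+5\delta)<\tfrac12 .
\]
Apply this cycle $\lceil\log_2(1/\epsilon)\rceil$ times, each time to the current residual. The setup and each cycle use $O(\ell)$ scalar solves.
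\end{proof}

The constants in this proof have not been optimized, and the resulting $C$ is large. The theorem describes how the work depends on the data. It is not a prediction of practical iteration counts.

\subsection{The parameter $\Gamma$ and a comparison with the PCTL algorithm}

For the Newton systems of Section~\ref{ssec:3T}, the cell volumes cancel in \eqref{eq:Gamma}. Let $D_r=\kappa_r$, $D_e=\kappa_e/C_e$ and $D_i=\kappa_i/C_i$ be the diffusivities without the common factor $\kappa$. Then \eqref{eq:coef} gives
\[
\Gamma\le\max_{\text{cells}}\ \sigma\,\Delta t\,\frac{\max(D_r,D_e,D_i)}{D_r}.
\]
This bound does not involve the mesh. If radiation has the largest diffusivity in every cell, then $\Gamma\le\Delta t\max\sigma$. In that case the number of scalar solves is at most logarithmic in the ratio of the time step to the shortest absorption time. This holds for all heat capacities and temperature fields compatible with that ordering, and for any electron-ion coupling.

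PCTL has no such bound, even in the symmetric case.

\begin{proposition}\label{prop:pctl}
For every $\tau\ge1$ there is a symmetric, strictly diagonally dominant 3-T matrix $\hat A$ with the following properties. A column scaling brings it to the form \eqref{eq:main} with $\Gamma=1$, and the PCTL cycle of \cite{HHX} satisfies $\|E_{PCTL}\|_{\hat A}\ge1-32/\sqrt\tau$ in the energy norm.
\end{proposition}

\begin{proof}
Take $n=2$ and
\[
L=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
\hat A=\begin{bmatrix}\tau L+2I&-I&0\\-I&L+(\tau+2)I&-\tau I\\0&-\tau I&L+(\tau+1)I\end{bmatrix}.
\]
Dividing the first block column by $\tau$ gives \eqref{eq:main} with $a=\mu_r=\tau^{-1}I$, $b=\mu_e=\mu_i=I$ and $c=d=\tau I$. Hence $\Gamma=1$.

The PCTL cycle consists of exact block relaxations on $r,i,e$, a Galerkin coarse correction, and relaxations on $e,r,i$. Its interpolation is diagonal and agrees with the ideal interpolation on constants. Here the weights for $(r,e,i)$ are $(\frac12,1,\frac\tau{\tau+1})$.

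The space on which each field is a multiple of $(1,-1)^T/\sqrt2$ is invariant, and $L$ acts on it as $1$. On this three-dimensional space the cycle is a product of seven factors $I-\Pi_v$. Each $\Pi_v$ is the $\hat A$-orthogonal projection onto a coordinate vector or onto $(\frac12,1,\frac\tau{\tau+1})^T$. For each of these vectors, $v^T\hat Av\ge\tau/4$.

For $x=(0,1,1)^T$ we have $\hat Ax=(-1,3,2)^T$. Thus $\|x\|_{\hat A}^2=5$ and $|v^T\hat Ax|\le5$, so that $\|\Pi_vx\|_{\hat A}\le10/\sqrt\tau$. Each factor has energy norm at most one. Telescoping gives
\[
\|x-E_{PCTL}x\|_{\hat A}\le70/\sqrt\tau\le32\,\|x\|_{\hat A}/\sqrt\tau .\qedhere
\]
\end{proof}

In this example electrons and ions are locked together, while radiation diffuses too fast to follow them. The slow error involves exactly two fields. PCTL corrects either one field or all three, whereas the sweep $\mathcal S$ corrects pairs.

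\section{Conclusions}\label{sec:concl}

For energy-conserving systems with a common diffusion matrix, rough coefficients and nonsymmetric coupling do not prevent a reduction to scalar diffusion problems. Two temperatures need a bounded number of exact scalar solves per digit of accuracy, and three temperatures need $O(\log(2+\Gamma))$. This covers the Kirchhoff-form Newton systems of \eqref{eq:3T}, with lagged exchange coefficients, at every positive state.

We have not shown that the factor $\log(2+\Gamma)$ is necessary, and we have not tested the algorithms numerically. The common matrix $L$ is used both in the comparison $Q\le Q_0$ and in the factorization \eqref{eq:factor}. Unrelated diffusion blocks and multigroup coupling are outside the present results.

\end{document}
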